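# The cost of simulating quantifiers in inquisitive propositional and modal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grilletti and Ciardelli reduce a quantified Boolean formula with $l$ quantifiers to inquisitive model checking by inserting its matrix into a template of length $O(l^2)$. We show that, among reductions whose template, model and state depend only on the quantifier prefix, the optimal worst-case length is $\Theta(l^2/\log\log l)$. The lower bound needs no complexity assumption. It holds for InqB over all finite models, and for InqM over models with at most $2^{l/5}$ worlds. We also show that formulas of length $N$ can be checked in time $2^{O(N^2)}$ times a polynomial in the size of the model, and that the exponent $N^2$ is optimal under the Exponential Time Hypothesis.

## 1 Introduction

This paper asks how much quantification an inquisitive formula of a given length can simulate. In particular, we determine how far the translation behind the PSPACE-hardness of inquisitive model checking can be shortened.

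Inquisitive propositional logic InqB and its modal extension InqM evaluate formulas at *states*, that is, sets of worlds [3]. An implication quantifies over the substates of the current state. Nested implications can therefore imitate alternating quantifiers.

Grilletti and Ciardelli [7] used this to prove that the model checking problems MC(InqB) and MC(InqM) are PSPACE-complete, building on work on dependence logics [5, 6]. Their translation of $Q_1x_1\dots Q_lx_l\,\zeta$ has $O(l^2+|\zeta|)$ symbols, because each alternation requires an auxiliary formula of length $\Theta(l)$. More recently, Kontinen and Ciardelli [9] found a fixed first-order inquisitive formula with a coNP-complete model checking problem. For team logics without this implication, formula length has been studied as a parameter of model checking [11] and through succinctness lower bounds [10]. To our knowledge, it was not known whether the quadratic cost in [7] is necessary, or how the optimal running time depends on the length of the formula.

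The reduction of [7] is what we call a *scheme*. The prefix determines a model, a state and a template, and the matrix $\zeta$ is then inserted into the template. Our main result is that the optimal length of a scheme for $l$ alternating quantifiers is
$$\Theta\!\left(\frac{l^2}{\log\log l}\right).$$
The upper bound is attained in polynomial time, in InqB, with $O(l)$ worlds (Theorem 13). It uses the state as a write-once memory. The lower bound holds for InqB with any finite number of worlds, and for InqM with at most $2^{l/5}$ worlds (Theorem 19). It combines the small counterexample property of inquisitive formulas [4, 12] with the polynomial method from circuit complexity.

Some restriction on reductions is needed here, since such a lower bound for all polynomial-time reductions would separate P from PSPACE. Two further results concern the model checking problems themselves. Formulas of length $N$ can be checked in alternating polynomial time with only $O(\sqrt N)$ alternations (Theorem 7). Deterministically, time $2^{O(N^2)}|\mathcal M|^{O(1)}$ suffices, and the exponent $N^2$ is optimal under the Exponential Time Hypothesis (Theorems 6 and 22).

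Section 2 recalls the logics and defines schemes. Section 3 gives the two algorithms. Section 4 constructs the shorter translation, and Section 5 proves that it is optimal. Section 6 proves the lower bound on running time, and Section 7 concludes.

## 2 Preliminaries

Logarithms are to base 2, and all models are finite.

### 2.1 Inquisitive propositional and modal logic

Formulas of InqM are built from atoms and $\bot$ with $\land$, ⩔, $\to$, $\Box$ and $\boxplus$. InqB is the fragment without modalities. We write $\neg\phi$ for $\phi\to\bot$ and $?p$ for $p\mathbin{⩔}\neg p$. The *length* $|\phi|$ is the number of nodes in the syntax tree of $\phi$. (The sizes in [7] are measured in bits and so carry an extra logarithmic factor.)

A model $\mathcal M$ has a non-empty set $W$ of worlds and a set $V(p)\subseteq W$ for each atom $p$. For InqM it also has a non-empty, downward closed family $\Sigma(w)$ of states for each world $w$. We write $|\mathcal M|$ for the size of its encoding. Each $\Sigma(w)$ is encoded as a list, which may omit non-maximal states.

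**Definition 1 (Support).** For a state $s\subseteq W$:

- $s\vDash p$ iff $s\subseteq V(p)$, and $s\vDash\bot$ iff $s=\emptyset$;
- $s\vDash\phi\land\psi$ iff $s\vDash\phi$ and $s\vDash\psi$;
- $s\vDash\phi\mathbin{⩔}\psi$ iff $s\vDash\phi$ or $s\vDash\psi$;
- $s\vDash\phi\to\psi$ iff every $t\subseteq s$ that supports $\phi$ supports $\psi$;
- $s\vDash\Box\phi$ iff $\bigcup\Sigma(w)\vDash\phi$ for all $w\in s$;
- $s\vDash\boxplus\phi$ iff $t\vDash\phi$ for all $w\in s$ and all $t\in\Sigma(w)$.

The model checking problem asks, given $\mathcal M,s,\phi$, whether $s\vDash\phi$ in $\mathcal M$.

The empty state supports every formula, and support passes to substates (*persistency*). In InqB, support of $\phi$ at $s$ depends only on which valuations of the atoms of $\phi$ are realized in $s$. A *modal* formula $\mu$, meaning one that begins with a modality, is equivalent in $\mathcal M$ to a fresh atom whose extension is the *truth set* $\{w:\{w\}\vDash\mu\}$.

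We say that $\chi$ *detects* a family $\mathcal P$ of states if the states not supporting $\chi$ are exactly those that include a member of $\mathcal P$. The next lemma generalizes the use of the formulas $S_k$ in [7].

**Lemma 2.** *If $\chi$ detects $\mathcal P$, then $t\vDash\alpha\to\chi$ iff no member of $\mathcal P$ included in $t$ supports $\alpha$.*

*Proof.* The implication fails at $t$ iff some substate of $t$ supports $\alpha$ and includes a member of $\mathcal P$. By persistency, that member then supports $\alpha$ itself. ∎

### 2.2 Translation schemes

A *matrix* is a propositional formula in negation normal form over $x_1,\dots,x_l$. A *prefix* is a string $\mathbf Q=Q_1x_1\dots Q_lx_l$ of quantifiers. The *alternating* prefix is $\exists x_1\forall x_2\exists x_3\cdots$.

**Definition 3 (Templates).** A *template* is a formula of InqM extended with two connectives $Z^p$ and $Z^n$ of arity $2l$. It is *propositional* if it has no modalities. Given a matrix $\zeta$, we obtain the formula $\Phi[\zeta]$ from a template $\Phi$ by the following replacements, made from the inside out.

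- $Z^p(\beta_1^+,\beta_1^-,\dots,\beta_l^+,\beta_l^-)$ becomes a copy of $\zeta$ with $\beta_i^+$ for the literal $x_i$, with $\beta_i^-$ for the literal $\neg x_i$, and with ⩔ for $\lor$.
- $Z^n(\beta_1^+,\beta_1^-,\dots,\beta_l^+,\beta_l^-)$ becomes a copy of $\zeta$ with the same substitution for literals, with ⩔ for $\land$, and with $\land$ for $\lor$.

**Definition 4 (Schemes).** A *scheme* for $\mathbf Q$ is a triple $\langle\mathcal M,s,\Phi\rangle$ such that, for every matrix $\zeta$,
$$\mathcal M,s\vDash\Phi[\zeta]\iff\mathbf Q\zeta\text{ is true}.$$
Its length is $|\Phi|$, where an occurrence of $Z^p$ or $Z^n$ is one node with $2l$ children.

The reduction of [7] gives propositional schemes, of length $\Theta(l^2)$ for the alternating prefix. Definition 4 also allows many copies of the matrix, possibly nested, and it imposes no computability requirement. If all $2l$ literals occur in $\zeta$, then $|\Phi[\zeta]|\ge|\Phi|$. So a lower bound on $|\Phi|$ applies to the translations of some inputs of length $O(l)$.

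We call $\land$, ⩔, $Z^p$ and $Z^n$ the *local* connectives. Once $\zeta$ is fixed, support of a local compound at $t$ is a monotone function of the support of its arguments at $t$.

For ordinary formulas, the next lemma follows from the graded flatness property of Meißner and Otto [12, Prop. 3.7]. For templates, what matters is that the bound does not depend on $\zeta$.

**Lemma 5.** *If $t\nvDash\Phi[\zeta]$, then $u\nvDash\Phi[\zeta]$ for some $u\subseteq t$ with $|u|\le|\Phi|$. Moreover,*
$$t\nvDash(\beta\to\gamma)[\zeta]\iff\exists u\subseteq t:\ |u|\le|\gamma|,\ u\vDash\beta[\zeta],\ u\nvDash\gamma[\zeta].\tag{1}$$

*Proof.* We use induction on the template. For atoms, $\bot$ and modal templates, one world suffices.

For a local connective, choose a small counterexample for each argument that fails at $t$, and let $u$ be their union. By persistency, the same arguments fail at $u$ and at $t$. So the compound fails at $u$.

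For an implication, take a substate that supports $\beta[\zeta]$ but not $\gamma[\zeta]$, and shrink it using the induction hypothesis for $\gamma$. It still supports $\beta[\zeta]$. This gives both the induction step and (1). ∎

## 3 Two model checking algorithms

Fix an InqB formula $\phi$ of length $N$. The *profile* of a state $t$ is the set of subformulas of $\phi$ that it supports. It can be computed in polynomial time from the profiles of the states $t\setminus\{w\}$, for $w\in t$. Indeed, $t\vDash\beta\to\gamma$ iff all these states support $\beta\to\gamma$ and either $t\nvDash\beta$ or $t\vDash\gamma$.

**Theorem 6.** *For formulas of length $N$, MC(InqM) can be solved in time $2^{O(N^2)}|\mathcal M|^{O(1)}$.*

*Proof.* For InqB, keep one world of the given state for each realized valuation of the atoms of $\phi$. At most $2^N$ worlds remain. By Lemma 5, it suffices to check the substates with at most $N$ worlds. There are at most $(2^N+1)^N$ of these, and we compute their profiles in order of size.

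For InqM, replace the modal subformulas by atoms, innermost first. Each truth set requires at most $|\mathcal M|$ checks of an InqB formula. ∎

The alternating algorithm of [7] may alternate a linear number of times. Equivalence (1) allows far fewer alternations.

**Theorem 7.** *For formulas of length $N$, MC(InqM) can be solved by a polynomial-time alternating Turing machine with $O(\sqrt N)$ alternations.*

*Proof.* Consider InqB first. A guessed profile of $t$ can be verified with $O(|t|+1)$ alternations. The machine guesses profiles for all $t\setminus\{w\}$, checks that they yield the given one, universally chooses $w$, and continues with $t\setminus\{w\}$. The empty state is checked directly.

To verify $t\nvDash\psi$ for a large state, the machine guesses a *refutation* of $\psi$ at $t$:

- for an atom or $\bot$, it checks failure directly;
- for a conjunction, it refutes one conjunct;
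- for ⩔, it refutes both disjuncts;
- for $\beta\to\gamma$, it guesses a substate $u$ with $|u|\le|\gamma|$, records the pair $(\beta,u)$, and refutes $\gamma$ at $u$.

Each subformula occurrence is visited at most once. The machine then universally chooses a recorded pair $(\beta,u)$ and verifies $u\vDash\beta$ by the dual procedure. This is correct by (1), and each such round costs $O(1)$ alternations.

Along a branch, the chosen pairs come from implications $\beta_i\to\gamma_i$, each lying inside the previous antecedent. So the occurrences $\gamma_i$ are disjoint. The chosen states satisfy $u_1\supseteq u_2\supseteq\cdots$ and $|u_i|\le|\gamma_i|$. Hence
$$i\,|u_i|\le|\gamma_1|+\dots+|\gamma_i|\le N.$$
After $\lceil\sqrt N\rceil$ rounds the state has at most $\sqrt N$ worlds. The machine then guesses and verifies its profile.

For InqM, first guess the truth sets of all modal subformulas. Then universally choose either the main formula or one guessed bit to verify, treating inner modal subformulas as atoms. Each bit asserts or denies a polynomial-size conjunction of InqB support statements, so this adds $O(1)$ alternations. ∎

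Write TQBF for the set of true quantified Boolean formulas. Theorem 7 constrains every reduction from TQBF, whether or not it is a scheme.

**Corollary 8.** *Let $0<\varepsilon\le 1$. Suppose a polynomial-time many-one reduction from TQBF to MC(InqM) maps inputs of length $n$ to instances with formula length $O(n^{2-\varepsilon})$. Then TQBF is decidable in alternating polynomial time with $O(n^{1-\varepsilon/2})$ alternations.*

## 4 A shorter translation

As in [7], each move of the quantifier game will cost $O(l)$ symbols. We save by playing $\Theta(\log\log l)$ quantifiers in two moves. Grouping levels in this way is a standard means of reducing circuit depth [2].

The difficulty is storage. Each group requires a long message, and using fresh worlds for every message would make all the moves more expensive. We therefore reuse worlds, by a variant of the write-once memory codes of Rivest and Shamir [14].

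### 4.1 Switching models with registers

Let $\theta=\mathbf Q\zeta$ have $l\ge4$ quantifiers, and put
$$b=\max\left(1,\left\lfloor\tfrac14\log\log l\right\rfloor\right),\qquad r=\lceil l/b\rceil,\qquad K=2^{2^b}.$$
Note that $(\log K)^2=O(\sqrt{\log l})$. After adding dummy variables, we divide the prefix into $r$ blocks of $b$ variables. Let $\theta_j$ be $\theta$ without its first $j$ blocks of quantifiers.

Call $A\subseteq\{0,1\}^b$ *$j$-winning* if the statement "the tuple of variables of block $j$ lies in $A$" is true under the quantifiers of block $j$. The full set is $j$-winning, and so is every superset of a $j$-winning set. Hence, for a valuation $\sigma$ of the first $j-1$ blocks,
$$\sigma(\theta_{j-1})=1\iff\text{for some $j$-winning $A$ and all }\tau\in A,\ \ \sigma\tau(\theta_j)=1.\tag{2}$$
We enumerate the subsets of $\{0,1\}^b$ as $A_v$, for $v\in\mathbb Z_K$.

The model has two worlds $w_i^+,w_i^-$ for each variable $x_i$, like the switching models of [5, 7]. It also has $\lceil4r/K\rceil$ disjoint *registers*, each a copy of $\mathbb Z_K$. Thus $|W|=O(l)$. Each world $w$ has an atom $c_w$ that is true only at $w$.

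For a partial valuation $\sigma$, let $s_\sigma$ consist of $w_i^+$ when $\sigma(x_i)=1$, of $w_i^-$ when $\sigma(x_i)=0$, and of both when $x_i$ is unassigned. A subset $S$ of a register *stores* $A_v$ if its elements sum to $v$. Deleting two worlds is enough to overwrite the stored value.

**Lemma 9.** *If $S\subseteq\mathbb Z_K$ has at least $K/2+2$ elements, then every $v\in\mathbb Z_K$ is the sum of a subset of $S$ of size $|S|-2$.*

*Proof.* Let $z=\sum S-v$. The involution $g\mapsto z-g$ has at most two fixed points, so it has at least $K/2-1$ orbits of size two. At most $K/2-2$ of them meet the complement of $S$. Remove from $S$ one that does not. ∎

Assign the blocks to the registers in order, $K/4$ consecutive blocks to each (the last may receive fewer). Let $R_j$ be the register of block $j$, and let $L_j$ be the union of all later registers. If $j$ is the $i$-th block assigned to $R_j$, put $n_j=K-2i$. Then $n_j\ge K/2$.

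**Definition 10 (Positions).** Let $\mathcal P_0=\{W\}$. For $1\le j\le r$, let $\sigma$ range over the valuations of the first $j-1$ blocks, and let $S$ range over the $n_j$-element subsets of $R_j$ that store a $j$-winning set.

- $\mathcal P_{2j-1}$ consists of the states $s_\sigma\cup S\cup L_j$.
- $\mathcal P_{2j}$ consists of the states $s_{\sigma\tau}\cup S\cup L_j$, where $\tau$ belongs to the set stored by $S$.

We say that these states *carry* $\sigma$ and $\sigma\tau$ respectively, and that they store the set stored by $S$. The state $W$ carries the empty valuation.

**Lemma 11.**

1. *Let $t\in\mathcal P_{2j-2}$ carry $\sigma$. The members of $\mathcal P_{2j-1}$ included in $t$ all carry $\sigma$, and every $j$-winning set is stored by one of them.*
2. *Let $u\in\mathcal P_{2j-1}$ carry $\sigma$ and store $A$. The members of $\mathcal P_{2j}$ included in $u$ carry exactly the valuations $\sigma\tau$ with $\tau\in A$.*

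*Proof.* We have $s_{\sigma'}\subseteq s_\sigma$ iff $\sigma'$ extends $\sigma$. For the first claim, $t$ includes $L_j$ and has exactly $n_j+2$ worlds in $R_j$, so Lemma 9 applies. For the second, a member of $\mathcal P_{2j}$ included in $u$ has as many worlds in $R_j$ as $u$ does. It therefore has the same ones, and it stores $A$. ∎

### 4.2 Formulas for the positions

Let $g$ be a formula built with $\land$ and $\lor$ from variables $w\in W$. We evaluate it at a state $t$ by reading $w$ as "$w\in t$". Let $\hat g$ result from $g$ by replacing $w$ with $\neg c_w$, $\land$ with ⩔, and $\lor$ with $\land$. By induction on $g$,
$$t\nvDash\hat g\iff g\text{ is true at }t.\tag{3}$$

**Lemma 12.** *Each $\mathcal P_k$ is detected by an InqB formula $\hat g_k$ of length $O(l)$, computable from $\mathbf Q$ in polynomial time.*

*Proof.* For a part $I$ of a register, we construct a monotone formula $\mathrm{Sum}(I,n,v)$ that is true at $t$ iff $t\cap I$ has an $n$-element subset with sum $v$. For $|I|=1$ it is a variable or a constant. Otherwise, split $I$ into halves $I',I''$ and take
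$$\bigvee_{0\le n'\le n}\ \bigvee_{v'\in\mathbb Z_K}\big(\mathrm{Sum}(I',n',v')\land\mathrm{Sum}(I'',n-n',v-v')\big).$$
There are $\log K$ levels, and each multiplies the length by $O(K^2)$. So the length is $2^{O((\log K)^2)}=2^{O(\sqrt{\log l})}$.

Let $f_j$ be the conjunction of the following formulas: $w_i^+\lor w_i^-$ for $x_i$ before block $j$; $w_i^+\land w_i^-$ for $x_i$ after block $j$; and $w$ for $w\in L_j$. Below, $i$ ranges over block $j$ and $v$ over the indices of $j$-winning sets. We write $w_i^\tau$ for $w_i^+$ if $\tau(x_i)=1$, and for $w_i^-$ otherwise. Put $g_0=\bigwedge_{w\in W}w$ and
$$g_{2j-1}=f_j\land\bigwedge_i(w_i^+\land w_i^-)\land\bigvee_v\mathrm{Sum}(R_j,n_j,v),$$
$$g_{2j}=f_j\land\bigvee_v\bigvee_{\tau\in A_v}\Big(\mathrm{Sum}(R_j,n_j,v)\land\bigwedge_i w_i^\tau\Big).$$
Each $g_k$ is true exactly at the states that include a member of $\mathcal P_k$. Its length is $O(l)+2^{O(\sqrt{\log l})}=O(l)$. It is true at $W$ and false at $\emptyset$, so its constants can be simplified away. Now apply (3). ∎

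### 4.3 The translation

Define templates by
$$\alpha_{2r}=Z^n(\neg c_{w_1^+},\neg c_{w_1^-},\dots,\neg c_{w_l^+},\neg c_{w_l^-}),\qquad\alpha_{k-1}=\alpha_k\to\hat g_k\quad(1\le k\le2r),$$
and let $\Phi=\alpha_0\to\hat g_0$.

**Theorem 13.** *Every prefix with $l\ge4$ quantifiers has a propositional scheme of length $O(l^2/\log\log l)$ with $O(l)$ worlds, computable in polynomial time. It translates $\mathbf Q\zeta$ into a formula of length $O(l^2/\log\log l+|\zeta|)$.*

*Proof.* We show by downward induction on $j$ that, if $t\in\mathcal P_{2j}$ carries $\sigma$, then
$$t\vDash\alpha_{2j}[\zeta]\iff\sigma(\theta_j)=0.$$
For $j=r$ this is (3), applied to $\zeta$ with the literals $x_i,\neg x_i$ read as $w_i^+,w_i^-$.

Assume the claim for $j$, and let $u\in\mathcal P_{2j-1}$ carry $\sigma$ and store $A$. By Lemmas 2 and 11, $u\vDash\alpha_{2j-1}[\zeta]$ iff $\sigma\tau(\theta_j)=1$ for all $\tau\in A$. By the same lemmas, a state in $\mathcal P_{2j-2}$ carrying $\sigma$ supports $\alpha_{2j-2}[\zeta]$ iff no $j$-winning $A$ has this property. By (2), this means that $\sigma(\theta_{j-1})=0$.

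Finally, by Lemma 2, $W\vDash\Phi[\zeta]$ iff $W\nvDash\alpha_0[\zeta]$, which holds iff $\theta$ is true. The template consists of $O(r)$ pieces of length $O(l)$. The matrix is inserted once, with each literal replaced by a formula of constant length. ∎

## 5 Optimality of the translation

We first recall a measure of complexity for Boolean functions. We then give matrices on which every scheme must compute parity, for which this measure is large. Finally, we bound the measure in terms of the length of the template.

### 5.1 Probabilistic degree

For a Boolean function $F$, let $\operatorname{pdeg}F$ be the least $D\ge1$ for which there is a random polynomial $P$ over $\mathbb F_3$ with the following properties. It always has degree at most $D$ and takes only the values 0 and 1 on Boolean inputs. Moreover, $\Pr[P(y)\ne F(y)]\le1/10$ for each Boolean input $y$. Negation does not change $\operatorname{pdeg}$.

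**Theorem 14 (Smolensky [16]).** *A polynomial over $\mathbb F_3$ that agrees with the parity of $M$ bits on at least $9/10$ of the Boolean inputs has degree $\Omega(\sqrt M)$.*

By averaging, parity has probabilistic degree $\Omega(\sqrt M)$. The next lemma rests on Razborov's approximation of disjunctions [13]. The use of unequal weights comes from Rossman and Srinivasan [15].

**Lemma 15.** *There is a constant $C$ with the following properties.*

1. *A disjunction or conjunction of literals has probabilistic degree at most 6.*
2. *If $h_i\ge1$ and $\sum_i2^{-h_i}\le1$, then $\operatorname{pdeg}\bigvee_iF_i\le C\max_i(h_i\operatorname{pdeg}F_i)$. In particular, a disjunction or conjunction of $k$ functions multiplies the largest degree by at most $C\log(2k)$.*
3. *If $F$ is computed by a decision tree of depth $h\ge1$ whose queries are functions of probabilistic degree at most $D$, then $\operatorname{pdeg}F\le Ch\log(2h)D$.*

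*Proof.* For independent uniform $\rho_{ji}\in\mathbb F_3$, the polynomial
$$1-\prod_{j=1}^3\Big(1-\big(\textstyle\sum_i\rho_{ji}z_i\big)^2\Big)$$
is 0/1-valued and computes $\bigvee_iz_i$ with error at most $1/27$. This gives the first claim.

For the second, take the majority of $O(h_i)$ independent polynomials for $F_i$. This reduces the error to $2^{-h_i}/20$ and multiplies the degree by $O(h_i)$. Substitute the results for the $z_i$. The total error is at most $1/27+1/20<1/10$.

For the third, reduce the error of each query to $1/(10h)$. Represent a node with query polynomial $P$ and subtree polynomials $T_0,T_1$ by $(1-P)T_0+PT_1$. The result is correct at $y$ whenever the at most $h$ queries on the path of $y$ are correct. ∎

### 5.2 Some special matrices

Let $\mathbf Q$ be the alternating prefix, let $m=\lfloor l/2\rfloor\ge1$, and let $y$ be a string of bits indexed by $\{0,1\}^m$. A valuation $\sigma$ of all the variables determines an index $\iota(\sigma)=\sigma(x_2)\sigma(x_4)\dots\sigma(x_{2m})$. It also determines bits $e_0=1$ and
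$$e_i=\begin{cases}\sigma(x_{2i-1})&\text{if }\sigma(x_{2i})=0,\\ e_{i-1}\oplus\sigma(x_{2i-1})&\text{if }\sigma(x_{2i})=1.\end{cases}$$
Call $\sigma$ *accepted* if $y_{\iota(\sigma)}=e_m$. For fixed $\sigma$, this condition is a literal in $y$.

Let $\zeta_y$ be the disjunction, over all accepted $\sigma$, of the conjunction of the $l$ literals true under $\sigma$. The disjunction is non-empty, because flipping $x_{2m-1}$ flips $e_m$ and preserves the index.

For a local connective $\kappa$ and a set $I$ of its argument places, define a Boolean function $H_{\kappa,I}$. We put $H_{\kappa,I}(y)=1$ iff a $\kappa$-compound, with $\zeta_y$ inserted, fails when exactly the arguments in $I$ fail.

**Lemma 16.** *$\mathbf Q\zeta_y$ is true iff $y$ has odd parity. Each $H_{\kappa,I}$ has probabilistic degree at most 6.*

*Proof.* Read $e_i$ as a claim about the parity of the bits of $y$ whose index begins with $\sigma(x_2)\dots\sigma(x_{2i})$. If $e_{i-1}$ is correct, the existential player sets $x_{2i-1}$ to the parity of the first half of the bits concerned. Then both possible claims $e_i$ are correct. If $e_{i-1}$ is incorrect, one of the two possible claims is incorrect, because they sum to $e_{i-1}$. The universal player chooses that one. The matrix holds iff $e_m$ is correct, which proves the first statement.

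For $\land$ and ⩔, the function $H_{\kappa,I}$ is constant. For $Z^p$ it says that no $\sigma$ with all its literals outside $I$ is accepted. For $Z^n$ it says that some $\sigma$ with all its literals in $I$ is accepted. In both cases Lemma 15(1) applies. ∎

### 5.3 The degree of a template

Fix a model, a propositional template $\Phi$, and an integer $N\ge\max(|\Phi|,2l,16)$. Put $\Lambda=\log N$. All implied constants below are absolute. For a subtemplate $\beta$ and a state $t$, define
$$F_{\beta,t}(y)=1\iff t\vDash\beta[\zeta_y].$$
By the monotonicity of local connectives and by (1),
$$\neg F_{\kappa(\beta_1,\dots,\beta_k),t}=\bigvee_I\Big(H_{\kappa,I}\land\bigwedge_{j\in I}\neg F_{\beta_j,t}\Big),\tag{4}$$
$$\neg F_{\beta\to\gamma,t}=\bigvee_{u\subseteq t,\ |u|\le|\gamma|}\big(F_{\beta,u}\land\neg F_{\gamma,u}\big).\tag{5}$$

Now fix a state $t_*$ with at most $N$ worlds. For real $n\ge1$, let $D(n)$ be the maximum of $\operatorname{pdeg}F_{\beta,t}$ over all $t\subseteq t_*$ and all subtemplates $\beta$ with $|\beta|\le n$. For $n<2$ these functions are constant, so $D(n)=1$.

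**Lemma 17.** *For $2\le n\le N$ we have $D(n)\le2^{O(\sqrt{n\log\Lambda}+\Lambda)}\,D(n/2)$.*

*Proof.* All states in this proof are substates of $t_*$. Take a subtemplate $\psi$ with $n/2<|\psi|\le n$. Its subtemplate occurrences of length greater than $n/2$ form a path from the root, which we call the *spine*. The remaining children of spine nodes are *side templates*. They have length at most $n/2$.

Put $\psi_0=\psi$. Let $\psi_1,\dots,\psi_d$ be the other spine nodes that are antecedents, from top to bottom, and let $\psi_i\to\chi_i$ be the parent of $\psi_i$. The $\chi_i$ are disjoint side templates, so
$$|\chi_1|+\dots+|\chi_d|\le n.\tag{6}$$

*Step 1: from one antecedent to the next.* Call a function *basic* if it is some $H_{\kappa,I}$, or is $F_{\beta,u}$ or $\neg F_{\beta,u}$ for a side template $\beta$. There are $2^{O(N)}$ basic functions, each of probabilistic degree at most $6D(n/2)$.

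Call a function *plain* if it is a disjunction of conjunctions of at most $N$ basic functions. There are $2^{O(N^2)}$ such conjunctions. By Lemma 15(2), plain functions have probabilistic degree at most $N^{O(1)}D(n/2)$.

Expand $\neg F_{\psi_i,t}$ along the spine using (4) and (5), and distribute conjunctions over disjunctions. Stop on reaching $\psi_{i+1}$, or when the spine is exhausted. At every stage, a conjunction has at most one non-basic conjunct, and this conjunct is negative until an antecedent is entered. Each spine node and each side template contributes at most one basic conjunct, so there are at most $N$ of these. Grouping the conjunctions by their non-basic conjunct gives, for $i<d$,
$$\neg F_{\psi_i,t}=G_{i,t}\lor\bigvee_{u\subseteq t,\ |u|\le|\chi_{i+1}|}\big(G_{i,t,u}\land F_{\psi_{i+1},u}\big),\tag{7}$$
and $\neg F_{\psi_d,t}=G_{d,t}$. All the functions $G$ are plain.

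*Step 2: small states.* Put $a=\sqrt{n\log\Lambda}$. By (7), $F_{\psi_i,t}$ is determined by the functions $G_{j,u}$ and $G_{j,u,v}$ with $v\subseteq u\subseteq t$. If $|t|\le a$, there are at most $2N4^a$ of these. Lemma 15(3) then bounds $\operatorname{pdeg}F_{\psi_i,t}$ by a number
$$B=2^{O(a+\Lambda)}D(n/2).$$
We choose $B$ to bound the degrees of all plain functions as well. Set $\delta(i,t)=\max(B,\operatorname{pdeg}F_{\psi_i,t})$. Then $\delta(i,t)=B$ whenever $i=d$ or $|t|\le a$.

*Step 3: the cost of a move.* Give the first disjunct of (7) weight 1, and give the disjunct for $u$ weight $3+\Lambda|t\setminus u|$. These weights are admissible in Lemma 15(2), since
$$\sum_{u\subseteq t}2^{-\Lambda|t\setminus u|}=(1+1/N)^{|t|}<4.$$
The first disjunct has probabilistic degree at most $B$, and the disjunct for $u$ has probabilistic degree $O(\delta(i+1,u))$. So for each $i<d$ and each $t$, there is $u\subseteq t$ with $|u|\le|\chi_{i+1}|$ and
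$$\delta(i,t)\le C'\Lambda\,(1+|t\setminus u|)\,\delta(i+1,u),\tag{8}$$
where $C'\ge1$ is an absolute constant.

*Step 4: multiplying the costs.* Start from any state $t_0$ with $i=0$. Apply (8) until $i=d$ or the state has at most $a$ worlds. This gives a chain $t_0\supseteq\dots\supseteq t_k$ with $|t_i|\le|\chi_i|$ for $i\ge1$. Writing $\Delta_i=|t_{i-1}\setminus t_i|$, we have
$$\operatorname{pdeg}F_{\psi,t_0}\le B\,(C'\Lambda)^k\prod_{i=1}^k(1+\Delta_i).$$
For $1\le i<k$ we have $|\chi_i|\ge|t_i|>a$, so (6) gives $k\le n/a+1$. Since the chain decreases, (6) also gives $|t_i|\le n/i$ for $i\ge1$.

Let $j=\lceil\sqrt n/\Lambda\rceil$. The factors $1+\Delta_i$ with $i\le j$ contribute at most $(N+1)^j=2^{O(\sqrt n+\Lambda)}$. If $k>j$, the remaining $\Delta_i$ sum to at most $|t_j|\le\Lambda\sqrt n$. Since $1+x\le\Lambda\exp(x/\Lambda)$, the remaining factors contribute at most $\Lambda^k\exp(\sqrt n)$. Therefore
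$$\operatorname{pdeg}F_{\psi,t_0}\le B\,(C'\Lambda^2)^{n/a+1}\,2^{O(\sqrt n+\Lambda)}.$$
As $(n/a)\log\Lambda=a$, the right-hand side is $2^{O(a+\Lambda)}D(n/2)$. ∎

**Proposition 18.** *Let $\Phi$ be a propositional template and let $N\ge\max(|\Phi|,2l,16)$. For every family $\mathcal S$ of states of any model,*
$$\operatorname{pdeg}\bigwedge_{s\in\mathcal S}F_{\Phi,s}\le2^{O(\sqrt{N\log\log N})}.$$

*Proof.* For a single state with at most $N$ worlds, apply Lemma 17 with $n=N,N/2,N/4,\dots$. The exponents sum to $O(\sqrt{N\log\Lambda}+\Lambda^2)$, which is $O(\sqrt{N\log\log N})$.

By Lemma 5 and persistency, the given function is the conjunction of the $F_{\Phi,t}$ where $|t|\le N$ and $t$ is included in a member of $\mathcal S$. Each $F_{\Phi,t}$ depends only on the valuations of the atoms of $\Phi$ realized in $t$. So there are at most $(2^N+1)^N$ distinct conjuncts, and Lemma 15(2) adds only a factor $O(N^2)$. ∎

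### 5.4 The lower bound

**Theorem 19.** *Let $\langle\mathcal M,s,\Phi\rangle$ be a scheme for the alternating prefix with $l$ quantifiers. If $\Phi$ is propositional, or if $\mathcal M$ has at most $2^{l/5}$ worlds, then*
$$|\Phi|=\Omega\!\left(\frac{l^2}{\log\log l}\right).$$

*Proof.* Let $N=|\Phi|$. The template must contain $Z^p$ or $Z^n$, so $N>2l$. We may assume that $l$ is large and that $N\le l^2$. By Lemma 16, the function of $y$ expressing $s\vDash\Phi[\zeta_y]$ is the parity of $2^{\lfloor l/2\rfloor}$ bits. By Theorem 14, its probabilistic degree is $\Omega(2^{l/4})$.

If $\Phi$ is propositional, Proposition 18 gives $l=O(\sqrt{N\log\log N})$.

Otherwise, we compute the function by a decision tree that finds the truth sets of the modal subtemplates, innermost first. Consider $\Box\beta$ or $\boxplus\beta$. The earlier answers allow us to replace the modal subtemplates of $\beta$ by atoms with known extensions. Whether $w$ lies in the next truth set is then a query of the kind in Proposition 18, with $\mathcal S=\{\bigcup\Sigma(w)\}$ or $\mathcal S=\Sigma(w)$ respectively. One last query evaluates $\Phi$ at $s$.

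The tree has depth at most $N|W|+1$. By Lemma 15(3),
$$2^{l/4}\le2^{l/5}\,l^{O(1)}\,2^{O(\sqrt{N\log\log N})},$$
so again $l=O(\sqrt{N\log\log N})$.

In both cases the claim follows, because $\log\log N\le1+\log\log l$. ∎

In the modal case, some bound on the number of worlds is necessary. Take the binary tree of depth $l$. Let $\Sigma(w)$ be the powerset of the set of children of $w$, and let atoms $p_1,\dots,p_l$ record at each leaf the path leading to it. Write $\Box$ for $\forall$ and $\neg\Box\neg$ for $\exists$, in front of $\neg\neg Z^p(p_1,\neg p_1,\dots,p_l,\neg p_l)$. Evaluated at the singleton of the root, this is a scheme of length $O(l)$ with $2^{l+1}-1$ worlds.

## 6 Optimality of the running time

We now let the model depend on the input and have exponentially many worlds. A formula of length $N$ can then test the satisfiability of $\Omega(N^2)$ clauses.

The Exponential Time Hypothesis (ETH) says that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. It implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [8].

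### 6.1 A labelling problem

A *labelling problem* consists of a set of nodes and a condition for each node. A labelling assigns a bit to each unordered pair of distinct nodes. The condition of a node refers only to the pairs that contain it, and a solution is a labelling that satisfies all conditions. The next proof routes values through an edge colouring, a classical device from switching networks [1].

**Lemma 20.** *A 3-CNF with $m$ clauses can be turned in polynomial time into a labelling problem with $2^e=\Theta(\sqrt m)$ nodes, for an integer $e$, that has a solution iff the CNF is satisfiable. Its conditions can be tested in polynomial time.*

*Proof.* Replace the occurrences of each variable by copies linked in a cycle of implications. There are now $O(m)$ clauses and variables, and each variable occurs at most three times. For some $k=\Theta(\sqrt m)$, divide the variables into $k$ groups of size at most $k$, and do the same with the clauses.

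The occurrences of variables form a bipartite multigraph on these groups, of degree at most $3k$. Greedily colour its edges with $6k$ colours, so that edges with a common endpoint have different colours.

The nodes are the groups and the colours, padded with unconstrained nodes up to a power of two. An occurrence with variable group $X$, clause group $Y$ and colour $c$ receives the pairs $\{X,c\}$ and $\{c,Y\}$. Because the colouring is proper, no pair is used twice. The conditions are as follows.

- A variable group requires equal bits on its pairs that belong to the same variable.
- A colour requires equal bits on the two pairs of each occurrence of that colour.
- A clause group requires that its bits, read as values of the variables, satisfy its clauses.

A solution gives each variable a single value and satisfies all clauses. Conversely, a satisfying assignment gives a solution. ∎

### 6.2 The model and the formula

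Identify the nodes with $\{0,1\}^e$. The worlds are the pairs $(i,\lambda)$, where $i$ is a node and $\lambda$ is a labelling of the pairs containing $i$ that satisfies the condition of $i$. At $(i,\lambda)$ we interpret the atoms as follows.

- $c_{i'}$ is true iff $i'=i$.
- $a_1,\dots,a_e$ spell out $i$.
- For non-zero $z\in\{0,1\}^e$, the atom $p_z$ has the value $\lambda(\{i,i\oplus z\})$. The atom $p_{0\dots0}$ is false.

A *link* is a two-element state whose worlds belong to distinct nodes $i,i'$. It is *consistent* if its worlds agree on $p_{i\oplus i'}$, that is, on the label of $\{i,i'\}$.

For binary strings $z$, put $T_z={?p_z}$ if $z$ has length $e$. If $z$ has length $j<e$, put
$$T_z=(?a_{j+1}\to T_{z0})\land(?a_{j+1}\mathbin{⩔}T_{z1}).$$
Let $T$ be the formula for the empty string, and let $U={?a_1}\land\dots\land{?a_e}$.

**Lemma 21.** *A state supports $(T\to U)\to U$ iff all links included in it are consistent.*

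*Proof.* By induction, states with at most one world support every $T_z$. Let $u$ be a link and let $z$ have length $j<e$. If the worlds of $u$ agree on $a_{j+1}$, the second conjunct of $T_z$ holds at $u$, and the first holds iff $u\vDash T_{z0}$. If they disagree, the first conjunct holds, and the second holds iff $u\vDash T_{z1}$. Hence $u\vDash T$ iff $u\vDash{?p_{i\oplus i'}}$, that is, iff $u$ is consistent.

The formula $U$ detects the family of links. By Lemma 2, a link supports $T\to U$ iff it is inconsistent. A second application of Lemma 2 gives the claim. ∎

**Theorem 22.** *Under ETH, MC(InqB) cannot be solved in time $2^{o(N^2)}|\mathcal M|^{O(1)}$, where $N$ is the length of the formula.*

*Proof.* Let $\chi$ be the inquisitive disjunction of all the formulas $\neg c_i$. It detects the states with exactly one world for each node. Put
$$\phi=\big((T\to U)\to U\big)\to\chi.$$
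By Lemmas 2 and 21, $W\nvDash\phi$ iff one can choose a world for each node so that all resulting links are consistent. Such a choice is exactly a solution of the labelling problem.

The formula has length $N=O(2^e)=O(\sqrt m)$. The model has at most $2^e\cdot2^{2^e}$ worlds and can be built in time $2^{O(\sqrt m)}$. An algorithm with the stated running time would therefore solve 3-SAT in time $2^{o(m)}$. ∎

## 7 Conclusions

The translation of Grilletti and Ciardelli can be shortened by a factor of order $\log\log l$. For alternating prefixes no propositional scheme does better, and modal schemes can do better only with exponentially many worlds. The obstacle is that an implication can only test substates no larger than its consequent, so every alternation on a large state requires a long formula. The same property yields the $2^{O(N^2)}$ algorithm, whose exponent is optimal under ETH.

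Theorem 19 uses the correctness of a scheme on all matrices, including the exponentially long matrices $\zeta_y$. We leave open whether the bound persists for schemes that need only be correct on matrices of polynomial length. It would also be interesting to know the optimal length of a scheme in inquisitive intuitionistic logic.
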